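# Composing Pure Quantum Differential Privacy on a Single Database

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical composition theorems let many private algorithms share one dataset. A quantum dataset cannot be copied and is disturbed by use. Composition theorems for general quantum channels therefore give each mechanism its own input, so that $k$ mechanisms on $m$ records consume $mk$ records.

We show that this linear cost can be avoided for pure quantum differential privacy (QDP). Consider $k$ adaptively chosen channels on $m$ records of dimension $d$, each $1$-QDP in the presence of a reference system. Their output states can all be reproduced, to constant error and with pure privacy overall, from one database of $\mathrm{poly}(m,\log d,\log k)$ records. The output dimensions do not enter. For $1$-QDP measurements we also prove a dimension-free advanced composition theorem: $\tilde O(m^2\sqrt k)$ records suffice to sample each outcome to constant error, with approximate privacy overall. In both results, privacy holds on arbitrary entangled databases, and accuracy holds on independent, identically distributed records. The mechanisms need not be computationally efficient.

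The reference system is essential. We exhibit a channel that is private without one, but for which producing $k$ outputs requires $\Omega(\min\{k,d\})$ records.

## 1 Introduction

Differential privacy is useful largely because a dataset can be used many times. By advanced composition and subsampling, $k$ private algorithms that each need $m$ records can share roughly $m\sqrt k$ records [DRV10, DR14]. For linear queries, the number of uses can even be exponential in the size of the dataset [BLR08, HR10].

Alabi and Nuradha [AN26] asked when QDP composes. They distinguished tensor-product, factorized, and general joint implementations. They proved advanced composition for the first kind, showed that the last can leak everything, and left factorized composition open. Only the latter two models describe mechanisms that share their input.

A shared quantum input raises a further difficulty, identified by Aaronson and Rothblum [AR19]. Each mechanism disturbs the data needed by its successors. It may also move information between records, so that neighboring databases cease to be neighbors.

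We therefore ask whether a good joint implementation *exists*. Given arbitrary private channels, can a curator reproduce their outputs privately with far fewer than $mk$ records? For pure QDP the answer is yes, provided that the channels remain private when the adversary holds a reference system. Measurements meet this condition automatically.

The main structural fact is that the square root of the output of such a channel is almost a *linear* function of $O(m^2)$ copies of the input. Consequently, the output state has a short approximate classical description, even when the output space is enormous.

### 1.1 Contributions

Throughout, the given channels satisfy pure QDP, and accuracy refers to databases $\rho^{\otimes n}$. Privacy holds for all databases. The curator knows the channels and may use unbounded computation.

- **Failure without a reference system.** An explicit $(\log 2)$-QDP channel has no accurate $k$-fold joint implementation on fewer than $\min\{k,d\}/48$ records, even a nonprivate one (Theorem 4.1).

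- **Private channels have few outputs.** With a reference system, the possible outputs of a $1$-QDP channel have an $\alpha$-net of size $\exp(O(m^2\alpha^{-3}\log d))$ in trace distance (Theorem 5.3).

- **Factorized composition.** Any $k$ such channels, chosen adaptively, have a private implementation on $\mathrm{poly}(m,\log d,\log k)$ records at constant accuracy. It outputs classical descriptions of their output states (Theorem 6.2).

- **Advanced composition.** For arbitrary $1$-QDP measurements, $\tilde O(m^2\sqrt k)$ records give approximate privacy and constant accuracy, regardless of the dimension or the number of outcomes (Theorem 7.3). The exponent of $k$ is optimal. We do not know whether $m^2$ can be reduced to $m$.

## 2 Preliminaries and Definitions

### 2.1 Notation and Conventions

Hilbert spaces are finite-dimensional and logarithms are natural. A *record* has Hilbert space $\mathcal H=\mathbb C^d$, with $d\ge2$. An *effect* is an operator $0\preceq M\preceq I$. We write $T(\sigma,\sigma')=\frac12\|\sigma-\sigma'\|_1$, and use $\psi$ for both a unit vector and its projector. The notation $\tilde O$ hides polylogarithmic factors in the displayed bound and in inverse failure probabilities.

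### 2.2 Privacy With and Without a Reference System

States $\omega,\omega'$ on $\mathcal H^{\otimes m}\otimes\mathcal R$ are *neighbors* if $\mathrm{Tr}_i\,\omega=\mathrm{Tr}_i\,\omega'$ for some record $i$.

**Definition 2.1.** A channel $A$ on $m$ records is *completely $(\varepsilon,\delta)$-QDP* if, for every $\mathcal R$, all neighbors, and every effect $M$,
$$\mathrm{Tr}[M(A\otimes\mathrm{id})(\omega)]\le e^\varepsilon\,\mathrm{Tr}[M(A\otimes\mathrm{id})(\omega')]+\delta .$$
It is *$(\varepsilon,\delta)$-QDP* if this holds for trivial $\mathcal R$. We omit $\delta$ when it is zero.

**Remark 2.2.** An $\varepsilon$-QDP measurement is completely $\varepsilon$-QDP. Indeed, a joint test applies an effect $M_y$ to $\mathcal R$ upon outcome $y$. The operators $\mathrm{Tr}_{\mathcal R}[M_y\omega]$ and $\mathrm{Tr}_{\mathcal R}[M_y\omega']$ are a common multiple of neighboring states. Apply privacy to them and sum over $y$.

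### 2.3 Composition on a Single Database

A curator holds $n$ records. In each of $k$ rounds, an analyst sends a classical description of a channel $A_j$ on $m$ records, and the curator replies. The analyst has a quantum memory and may choose $A_j$ adaptively.

The curator is completely $(\varepsilon,\delta)$-QDP if the inequality in Definition 2.1 holds for the final state of every analyst who initially holds $\mathcal R$. For accuracy, the database is $\rho^{\otimes n}$, and the target in round $j$ is $A_j(\rho^{\otimes m})$. The curator does not know $\rho$, but the analyst may.

### 2.4 Standard Tools

Below, the $g_a$ are independent standard Gaussians.

**(T1) Matrix Gaussian series [Tro15].** If Hermitian $D\times D$ matrices satisfy $\sum_aZ_a^2=I$, then $\mathbb E\,\lambda_{\max}(\sum_ag_aZ_a)\le\sqrt{2\log D}$.

**(T2) Sudakov's inequality [Ver18].** If the points of a finite Euclidean set $V$ are pairwise at distance at least $r$, then $\mathbb E\max_{v\in V}\sum_ag_av_a=\Omega(r\sqrt{\log|V|})$.

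**(T3) Online shadow tomography [BO21].** From $\tilde O(a^{-4}\log^2K\log D)$ copies of a $D$-dimensional state, one can estimate the expectations of $K$ adaptively chosen effects, all within $a$, except with probability $\beta$.

**(T4) Sparse vector [DR14, §3.6].** There is a classical $\varepsilon$-DP algorithm that reports whether each of $K$ adaptive counting queries is above or below a threshold. It halts after $U$ reports of "above." Except with probability $\beta$, all its reports are correct up to additive error $O(\varepsilon^{-1}U\log(KU/\beta))$.

**(T5) Quantum union bound [Gao15].** If projective tests individually reject a state with probabilities $e_l$, then, applied in sequence, they all accept with probability at least $1-4\sum_le_l$.

**(T6) Rényi moments.** For $\lambda>1$ and $s=1-1/\lambda$, let
$$Q_\lambda(\omega\|\sigma)=\mathrm{Tr}(\sigma^{-s/2}\omega\sigma^{-s/2})^\lambda ,$$
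with value $+\infty$ unless $\operatorname{supp}\omega\subseteq\operatorname{supp}\sigma$. This quantity does not increase under channels [Bei13]. Also, $\mathrm{Tr}(X^{1/2}YX^{1/2})^\lambda\le\mathrm{Tr}[X^\lambda Y^\lambda]$ for $X,Y\succeq0$ [Ara90].

### 2.5 Roadmap

After reviewing earlier work, we prove the negative result in Section 4. Section 5 establishes the structure of private channels. Sections 6 and 7 derive the two composition theorems from it.

## 3 Related Work

**Composition on separate inputs.** Tensor products of private channels are studied in [HRF23, AN26, PC26]. Nuradha et al. [NBH+26] proved the exact classical basic composition bound for product neighbors. Bhalerao, Nuradha, and Leditzky [BNL26] treated entangled inputs at high privacy, and showed that sufficiently private local channels break entanglement. Li, Guan, and Ying [LGY26] studied privacy against entanglement-assisted adversaries.

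**Reusing quantum data.** Aaronson and Rothblum [AR19] proved a limited composition theorem for gentle measurements and left the general problem open. They also gave a private algorithm for shadow tomography, which handles two-outcome measurements. For general measurements, learning the outcome distribution has a cost that grows with the number of outcomes [GA23]. Our results show that privacy removes this dependence.

**Techniques we build on.** Section 6 combines our net bound with established methods: sample-and-aggregate [NRS07], private multiplicative weights [HR10], online learning of states [ACH+18], and hypothesis selection [Yat85, BO21].

Section 7 follows the classical route from privacy to replicability of Bun et al. [BGH+23], which also has quadratic overhead. It uses the testing of random seeds from [ILPS22] and the private release of a common answer from [GKM21]. The use of an ancilla qubit rotated slightly by every copy is taken from Sinha's nonprivate shadow tomography [Sin24].

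## 4 Why Composition Fails Without a Reference System

**Theorem 4.1.** For every $d\ge2$ there is a $(\log2)$-QDP channel $A$ on one record with the following property. Let $\mathcal J$ be any channel from $n$ records to $k$ output systems. If its marginals satisfy $T(\mathcal J_j(\psi^{\otimes n}),A(\psi))\le1/48$ for all $j$ and all pure $\psi$, then $n\ge\min\{k,d\}/48$.

*Proof.* **Step 1: The channel.** Let $a_1,\dots,a_d$ be fermionic annihilation operators on a space of dimension $2^d$. Define
$$\mathsf n(\rho)=\sum_{i,l}\rho_{il}\,a_i^\dagger a_l,\qquad A(\rho)=\tfrac23\,2^{-d}\big(\mathrm{Tr}[\rho]\,I+\mathsf n(\rho)\big).$$
The map $\mathsf n$ is completely positive, because the block matrix $[a_i^\dagger a_l]$ is positive. For pure $\psi$, the operator $\mathsf n(\psi)$ is a projector of rank $2^{d-1}$. Hence $A$ is a channel, and $A(\rho)\preceq2A(\rho')$ for all states $\rho,\rho'$. Computing in a basis containing $\psi$ gives
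$$\mathrm{Tr}[\mathsf n(\psi)A(\psi)]=\tfrac23,\qquad\mathrm{Tr}[\mathsf n(I/d)A(\psi)]=\tfrac12+\tfrac1{6d}\le\tfrac7{12}.\tag{1}$$

**Step 2: A monogamy bound.** Let $L_{il}$ be the sum of $a_i^\dagger a_l$ over the $k$ outputs, and put $H=\sum_{i,l}|i\rangle\langle l|\otimes L_{il}$. We claim that $H\preceq(k+d)I$.

We have $[L_{il},L_{pq}]=\delta_{lp}L_{iq}-\delta_{iq}L_{pl}$. Thus the operators $I\otimes L_{pq}-|q\rangle\langle p|\otimes I$ represent $\mathfrak{gl}_d$ and commute with $H$. Each eigenspace of $H$ therefore contains a highest-weight vector $\xi=\sum_i|i\rangle\otimes\xi_i$, which satisfies $L_{pq}\xi_q=\xi_p$ for $p<q$.

If $r$ is the least index with $\xi_r\ne0$, then $(H\xi)_r=(L_{rr}+d-r)\xi_r$. The claim follows because $L_{rr}\preceq kI$.

**Step 3: Averaging.** Let $\Pi_n$ be the symmetric projector, and let $F$ swap an extra record with the first record. Then $\Pi_{n+1}=\Pi_n(I+nF)\Pi_n/(n+1)$. The partial transpose of $F$ is positive. Consequently, for Haar-random $\psi$,
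$$\mathbb E[\psi^{\mathsf T}\otimes\psi^{\otimes n}]=\frac d{n+d}\,\frac Id\otimes\mathbb E[\psi^{\otimes n}]+\frac n{n+d}\,\omega$$
for some state $\omega$. Apply $\mathrm{id}\otimes\mathcal J$ and take the expectation of $H/k$. Accuracy, (1), and Step 2 give
$$\frac23-\frac1{48}\le\frac7{12}+\frac1{48}+\frac n{n+d}\cdot\frac{k+d}k .$$
Hence $1/24\le n/d+n/k$. ∎

## 5 The Outputs of a Completely Private Channel

Fix a completely $1$-QDP channel $A$ on $m$ records, with output space $\mathcal K$. Write $\sigma_\rho=A(\rho^{\otimes m})$.

For $b\ge9m^2$, let $\bar A$ apply $A$ to a uniformly random ordered tuple of $m$ distinct records out of $b$. Let $J$ be its Choi operator, so that
$$\bar A(\omega)=\mathrm{Tr}_{\rm in}[(\omega^{\mathsf T}\otimes I)J],\qquad\mathrm{Tr}_{\mathcal K}J=I .$$

For a fixed state $\rho$, define $\mathcal E_i(X)=I_i\otimes\mathrm{Tr}_i[\rho_i^{\mathsf T}X]$. These maps are unital, completely positive, and commute. Moreover, $\mathcal E_i(MXM')=M\mathcal E_i(X)M'$ whenever $M,M'$ act trivially on record $i$.

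### 5.1 The Square Root Is Almost Linear

**Lemma 5.1.** Suppose that $M\succeq0$ acts trivially on record $i$, that $\mathcal E_i(H)=0$, and that $\pm H\preceq\kappa M$ with $\kappa\le1/2$. Then
$$\mathcal E_i\big(\sqrt{M+H}\big)\succeq(1-\kappa^2)\sqrt M .$$

*Proof.* For $t>0$ and $R=(M+t)^{-1}$,
$$(M+H+t)^{-1}=R-RHR+RH(M+H+t)^{-1}HR .$$
Write $H=M^{1/2}CM^{1/2}$ with $\|C\|\le\kappa$. Since $(M+H+t)^{-1}\preceq2R$ and $M^{1/2}RM^{1/2}\preceq I$, the last term is at most $2\kappa^2RMR$. The map $\mathcal E_i$ annihilates the middle term.

Now use $\sqrt X=\frac1\pi\int_0^\infty(I-t(X+t)^{-1})\,t^{-1/2}\,dt$ to obtain
$$\mathcal E_i\big(\sqrt{M+H}\big)\succeq\sqrt M-\frac{2\kappa^2}\pi\int_0^\infty\sqrt t\,M(M+t)^{-2}\,dt=(1-\kappa^2)\sqrt M.\qquad∎$$

**Proposition 5.2.** Let $\eta=9m^2/b$ and $v_\rho=\mathrm{Tr}_{\rm in}[((\rho^{\mathsf T})^{\otimes b}\otimes I)\sqrt J]$. For every state $\rho$,
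$$(1-\eta)\sqrt{\sigma_\rho}\preceq v_\rho\preceq\sqrt{\sigma_\rho}.$$

*Proof.* Fix $i$ and put $q=m/b$. Write $J=(1-q)J'+qJ''$, where $J'$ averages over tuples avoiding $i$, and $J''$ over tuples containing $i$.

Couple these tuples by replacing $i$ with a uniformly random unused record. When the $b$ records are maximally entangled with a reference, coupled tuples present neighboring inputs to $A$. Complete privacy therefore gives
$$e^{-1}J'\preceq J''\preceq eJ'.$$
The same bounds hold for $\mathcal E_iJ''$, because $\mathcal E_iJ'=J'$. Since $\mathcal E_iJ\succeq(1-q)J'$ and $q\le1/9$,
$$\pm(J-\mathcal E_iJ)\preceq q(e-e^{-1})J'\preceq3q\,\mathcal E_iJ .\tag{2}$$

Set $J_0=J$ and $J_i=\mathcal E_iJ_{i-1}$, so that $J_b=I\otimes\sigma_\rho$. Applying $\mathcal E_1\cdots\mathcal E_{i-1}$ to (2) gives $\pm(J_{i-1}-J_i)\preceq3qJ_i$. By Lemma 5.1,
$$\mathcal E_i\sqrt{J_{i-1}}\succeq(1-9q^2)\sqrt{J_i}.$$
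Iterating proves the lower bound, since $(1-9q^2)^b\ge1-\eta$.

For the upper bound, the Kadison–Schwarz inequality gives $v_\rho^2\preceq\sigma_\rho$, and the square root is operator monotone. ∎

### 5.2 A Small Net of Outputs

**Theorem 5.3.** Let $A$ be completely $1$-QDP on $m$ records, and let $0<\alpha<1$. The set of outputs $\{A(\rho^{\otimes m})\}_\rho$ has an $\alpha$-net $\mathcal N$ in trace distance with
$$\log|\mathcal N|=O(m^2\alpha^{-3}\log d).$$

*Proof.* Take $b=\lceil36m^2/\alpha\rceil$. Proposition 5.2 gives $0\preceq\sqrt{\sigma_\rho}-v_\rho\preceq\frac\alpha4\sqrt{\sigma_\rho}$, and hence $\|\sqrt{\sigma_\rho}-v_\rho\|_2\le\alpha/4$.

Let $\mathcal N$ be a maximal family of outputs at pairwise distance greater than $\alpha$. It is an $\alpha$-net. Since $T(\sigma,\sigma')\le\|\sqrt\sigma-\sqrt{\sigma'}\|_2$, the corresponding operators $v_\rho$ are $\alpha/2$-separated in Hilbert–Schmidt norm.

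Expand $\sqrt J=\sum_aZ_a\otimes B_a$ in an orthonormal Hermitian basis $\{B_a\}$ of operators on $\mathcal K$. The $Z_a$ are Hermitian, and $\sum_aZ_a^2=\mathrm{Tr}_{\mathcal K}J=I$. The coordinates of $v_\rho$ are $\mathrm{Tr}[Z_a(\rho^{\mathsf T})^{\otimes b}]$. Thus (T2) and (T1) give
$$\Omega\big(\alpha\sqrt{\log|\mathcal N|}\big)\le\mathbb E\,\lambda_{\max}\Big(\sum_ag_aZ_a\Big)\le\sqrt{2b\log d}.\qquad∎$$

## 6 Factorized Composition for Exponentially Many Channels

### 6.1 Private Estimation of Effects

We need a version of shadow tomography with pure privacy on entangled inputs.

**Lemma 6.1.** There is a completely $\varepsilon$-QDP curator on $\tilde O(\varepsilon^{-1}a^{-6}\log^3K\log^2D)$ systems of dimension $D$ with the following guarantee. Given independent copies of $\tau$, it estimates $\mathrm{Tr}[M\tau]$ within $a$ for each of $K$ adaptively chosen effects $M$, except with total probability $\beta$.

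*Proof.* **The mechanism.** Put $U=\lceil8a^{-2}\log D\rceil+1$. Split the database into $N=O(\varepsilon^{-1}U\log(KU/\beta))$ groups. Each group runs (T3) with error $a/4$ and failure probability $\beta/(2N)$, and keeps its estimates secret. Maintain a public hypothesis $\hat\tau$, initially $I/D$.

On query $M$, obtain the groups' estimates $x_1,\dots,x_N$ and set $u=\mathrm{Tr}[M\hat\tau]$. Submit
$$\#\{i:x_i>u+a/2\}\qquad\text{and}\qquad\#\{i:x_i<u-a/2\}$$
to a single running instance of (T4) with threshold $N/2$.

If a count is reported above, replace $\hat\tau$ by the normalization of $\exp(\log\hat\tau\pm aM)$, using $+$ for the first count and $-$ for the second. Then repeat with the new $u$. Otherwise answer $u$. If (T4) has halted, answer $0$.

**Accuracy.** Except with probability $\beta$, every group is accurate and (T4) has error below $N/2$. Each answer $u$ is then within $3a/4$ of the truth. Each update satisfies $\pm(\mathrm{Tr}[M\tau]-u)>a/4$.

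By the Golden–Thompson inequality and Hoeffding's lemma, an update changes the relative entropy $D(\tau\|\hat\tau)$ by at most
$$\mp a(\mathrm{Tr}[M\tau]-u)+a^2/8\le-a^2/8 .$$
The initial relative entropy is at most $\log D$. There are therefore fewer than $U$ updates, and (T4) never halts.

**Privacy.** Suppose that neighbors $\omega,\omega'$ differ in group $i$. Fix a transcript $t$ of queries and sparse-vector reports. With the queries fixed, each group's list $z$ of estimates is the outcome of a POVM $G_t(z)$.

The probability that $t$ occurs and the analyst finally accepts is
$$\sum_{z_1,\dots,z_N}s(t\mid z_1,\dots,z_N)\;\mathrm{Tr}\big[\omega\,\big(G_t(z_1)\otimes\cdots\otimes G_t(z_N)\otimes L_t\big)\big].$$
Here $L_t\succeq0$ acts on $\mathcal R$, and $s$ is the probability of the reports.

By (T4), $s$ lies between $\min_{z_i}s$ and $e^\varepsilon\min_{z_i}s$. If $s$ is replaced by this minimum, summing over $z_i$ traces out group $i$, and the result is the same for $\omega$ and $\omega'$. The two probabilities are thus within a factor $e^\varepsilon$. Sum over $t$. ∎

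### 6.2 The Composition Theorem

**Theorem 6.2.** Let $\alpha,\beta,\varepsilon\in(0,1)$. There is a completely $\varepsilon$-QDP curator on
$$n=\tilde O\!\left(\frac{m^3\log^2d}{\alpha^6\varepsilon}\Big(\log k+\frac{m^2\log d}{\alpha^3}\Big)^3\right)$$
records with the following guarantee. Given $k$ adaptively chosen completely $1$-QDP channels $A_j$ on $m$ records, it returns classical descriptions of states $\hat\sigma_j$. On input $\rho^{\otimes n}$, with probability at least $1-\beta$,
$$T\big(\hat\sigma_j,A_j(\rho^{\otimes m})\big)\le\alpha\qquad\text{for all }j.$$

*Proof.* Regard each $m$-tuple of records as one system. Run Lemma 6.1 with $D=d^m$ and $a=\alpha/8$.

In round $j$, take an $\alpha/4$-net $\{\sigma_x\}$ for $A_j$ from Theorem 5.3. For each ordered pair $(x,y)$, let $\Pi_{xy}$ project onto the positive part of $\sigma_x-\sigma_y$. Query the effect $A_j^\dagger(\Pi_{xy})$ and call the answer $u_{xy}$. Return a net point $\sigma_z$ minimizing
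$$\max_{x,y}\big|\mathrm{Tr}[\Pi_{xy}\sigma_z]-u_{xy}\big|.$$

The total number $K$ of queries satisfies $\log K=O(\log k+m^2\alpha^{-3}\log d)$, which gives the bound on $n$. Privacy follows from Lemma 6.1.

Suppose that all answers are accurate, and let $\sigma_w$ be within $\alpha/4$ of the target. Its objective value is at most $3\alpha/8$, so the same holds for $\sigma_z$. Evaluating both on $\Pi_{wz}$ gives $T(\sigma_w,\sigma_z)\le3\alpha/4$. The triangle inequality completes the proof. ∎

**Corollary 6.3.** Fixed completely $1$-QDP channels $A_1,\dots,A_k$ admit a completely $\varepsilon$-QDP joint channel on the same number $n$ of records, of the form
$$\omega\longmapsto\sum_t\mathrm{Tr}[G_t\omega]\;\hat\sigma_{1,t}\otimes\cdots\otimes\hat\sigma_{k,t},$$
where $\{G_t\}$ is a POVM. On $\rho^{\otimes n}$, its $j$th marginal is within $\alpha+\beta$ of $A_j(\rho^{\otimes m})$.

*Proof.* Run Theorem 6.2 and prepare the described states. ∎

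This is the measure-and-prepare form of factorized composition in [AN26]. Even the case $k=1$ has content: on independent copies, a private measurement followed by state preparation simulates every completely $1$-QDP channel with polynomial overhead.

## 7 Advanced Composition in Unbounded Dimension

For measurements, we now remove the dependence on $d$. The curator will interact coherently with the whole database, so we first need a way to account for privacy under such interactions.

### 7.1 A Moments Accountant for a Shared Database

The following lemma replaces the tensor-product additivity used in [AN26]. It allows a newly released variable to be correlated with the adversary's existing quantum state.

**Lemma 7.1.** Let $\omega,\sigma\succeq0$ have the same support. Let $H$ be a random Hermitian operator with $\mathbb EH=0$ and $\pm H\preceq\kappa\omega$, where $0<\kappa\le1/2$. For $\lambda\ge2$,
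$$\mathbb E\,Q_\lambda(\omega+H\|\sigma)\le e^{2\lambda^2\kappa^2}Q_\lambda(\omega\|\sigma),\qquad\mathbb E\,Q_\lambda(\sigma\|\omega+H)\le e^{2\lambda^2\kappa^2}Q_\lambda(\sigma\|\omega).$$

*Proof.* Restrict to the common support. First suppose that $\Omega\succ0$, $\mathbb EL=0$, and $\pm L\preceq\kappa\Omega$. Put $C=\Omega^{-1/2}L\Omega^{-1/2}$. For $|x|\le\kappa$,
$$(1+x)^\lambda\le e^{\lambda x}\le\cosh(\lambda\kappa)+(x/\kappa)\sinh(\lambda\kappa).$$
Together with (T6), this gives
$$\mathbb E\,\mathrm{Tr}(\Omega+L)^\lambda\le\mathbb E\,\mathrm{Tr}[\Omega^\lambda(I+C)^\lambda]\le e^{\lambda^2\kappa^2/2}\,\mathrm{Tr}\,\Omega^\lambda.\tag{3}$$
Taking $\Omega=\sigma^{-s/2}\omega\sigma^{-s/2}$ proves the first claim.

For the second, let $R=(\omega+t)^{-1}$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
$$(\omega+H+t)^{-1}\preceq(1+2\kappa^2)R-RHR,\qquad\pm RHR\preceq\kappa R .$$
Integrating against $\pi^{-1}\sin(\pi s)\,t^{-s}\,dt$ gives
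$$(\omega+H)^{-s}\preceq(1+2\kappa^2)\omega^{-s}+L,$$
where $L$ is linear in $H$ and $\pm L\preceq\kappa\omega^{-s}$. Conjugate by $\sigma^{1/2}$ and apply (3). The resulting factor is $(1+2\kappa^2)^\lambda e^{\lambda^2\kappa^2/2}\le e^{2\lambda^2\kappa^2}$. ∎

### 7.2 Making a Private Measurement Nearly Deterministic

**Lemma 7.2.** Let $A$ be a $1$-QDP measurement on $m$ records with outcome set $\mathcal Y$. Let $0<\alpha\le1/2$ and $L=\lceil\log(2/\alpha)\rceil$. There is a measurement $\mathsf T_r$ on $O(m^2/\alpha^2)$ records, depending on a random seed $r$, with outcomes in $\mathcal Y\cup\{\bot\}$. For every $\rho$, it satisfies the following on copies of $\rho$, where $P=A(\rho^{\otimes m})$.

1. There is a value $y^*(r)$ with law $P$. With probability at least $1-\alpha$, the seed is *good*, meaning that $\mathsf T_r$ returns $y^*(r)$ with probability at least $0.99$.
2. Call $y\in\mathcal Y$ *heavy* for $r$ if $\mathsf T_r$ returns it with probability at least $2/3$. Then $\Pr_r[y\text{ is heavy}]\le\frac32LP(y)$.

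*Proof.* Let $\{F_y\}$ be the POVM of $\bar A$ on $b$ records. Angle brackets denote expectations in $\rho^{\otimes b}$. Proposition 5.2 gives
$$\big\langle(\sqrt{F_y}-\sqrt{P(y)})^2\big\rangle\le2\eta P(y).$$
By Cauchy–Schwarz, $\sum_y\langle|F_y-P(y)|\rangle\le2\sqrt{2\eta}$.

The seed is a sequence of independent uniform pairs $(y_l,u_l)\in\mathcal Y\times[0,1]$. On $b$ records, measure the spectral projectors $\{F_{y_l}\ge u_l\}$ for $l=1,\dots,L|\mathcal Y|$, stopping at the first acceptance. Repeat the accepting test on $b$ further records. Return $y_l$ if it accepts again, and return $\bot$ in all other cases.

Let $l^*$ be the first index with $u_l\le P(y_l)$, and set $y^*=y_{l^*}$. Then $y^*\sim P$, $\mathbb E\,l^*=|\mathcal Y|$, and $\Pr[l^*>L|\mathcal Y|]\le\alpha/2$.

Let $e_l$ be the probability that test $l$, applied to fresh records, disagrees with the indicator of $u_l\le P(y_l)$. Integrating over $u_l$ and using Wald's identity gives
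$$\mathbb E\sum_{l\le l^*}e_l=\sum_y\langle|F_y-P(y)|\rangle\le2\sqrt{2\eta}.$$
When $l^*\le L|\mathcal Y|$, (T5) bounds the probability of not returning $y^*$ by $5\sum_{l\le l^*}e_l$. Choose $b=O(m^2/\alpha^2)$ so that $1000\sqrt{2\eta}\le\alpha/2$. Markov's inequality proves the first claim.

The repeated test uses fresh records. Hence the probability of returning $y$, averaged over $r$, is at most $L\int_0^1\langle\{F_y\ge u\}\rangle\,du=LP(y)$. Markov's inequality proves the second claim. ∎

### 7.3 The Advanced Composition Theorem

**Theorem 7.3.** Let $0<\alpha\le1/2$ and $\beta,\varepsilon,\delta\in(0,1)$. There is a completely $(\varepsilon,\delta)$-QDP curator on
$$n=O\!\left(\frac{m^2\sqrt k}{\alpha^2}\Big(\frac1\varepsilon+\frac1{\sqrt\beta}\Big)\log^4\frac{2k}{\beta\delta}\right)$$
records that answers $k$ adaptively chosen $1$-QDP measurements $A_j$ on $m$ records as follows.

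On input $\rho^{\otimes n}$, its transcript is within total variation distance $\beta$ of an ideal transcript. In the ideal transcript, conditioned on the past, answer $j$ has a law $P_j'$ satisfying
$$T(P_j',P_j)\le\alpha,\qquad P_j'\le4\lceil\log(2/\alpha)\rceil\,P_j,\qquad\text{where }P_j=A_j(\rho^{\otimes m}).$$

The pointwise bound ensures that rare failures of the original algorithms remain rare.

*Proof.* **Step 1: The mechanism.** For a large absolute constant $c_0$, put
$$B=\Big\lceil c_0\log\frac{2k}{\beta\delta}\Big\rceil,\qquad N=\big\lceil200B^3\sqrt k\,(\varepsilon^{-1}+\beta^{-1/2})\big\rceil .$$
Split the database into $N$ *units*, each large enough for $B$ runs of $\mathsf T_r$.

For a given seed, let $C$ be the effect on a unit corresponding to its first two runs returning the same element of $\mathcal Y$. Let $\{V_z\}$ be the POVM returning the strict majority of all $B$ runs, or $\bot$ if there is none. With $X,Y,Z$ denoting Pauli matrices, define three operations.

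- *Probe.* Prepare a qubit in state $\frac12(I+\frac12X)$. Apply $\exp(-\mathrm i\,C_i\otimes Z/(2N))$ for each unit $i$. Measure $Y$ on the qubit.
- *Readout.* Measure every unit with Kraus operators $\sqrt{V_z}$, keeping the outcomes secret.
- *Release.* Take a most frequent outcome, with relative frequency $f$. Output it with probability $\phi(f)=(1+e^{-B(f-3/4)})^{-1}$, and otherwise output $\bot$.

In each round, draw $B$ independent seeds and examine them in order. Probe each seed $B$ times, and *certify* it if the average outcome is at least $0.36$. At the first certified seed, perform a readout and a release, and end the round. If no seed is certified, output $\bot$.

**Step 2: Privacy.** Fix the seed randomness, and let unit $i$ contain the changed record.

Modify the release so that its candidate is a most frequent outcome among the *other* units, while $f$ still counts all units. If the original and modified candidates differ, both have frequency at most $1/2+1/N\le0.55$. This modification changes the entire interaction by at most $2ke^{-B/5}$ in trace distance.

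Call everything except unit $i$ and its secret outcomes the *outside*. Compare the modified process with a reference process in which unit $i$ neither rotates probes nor contributes to $f$. The outside state of the reference process is the same for both neighbors.

The two outside states start equal. They evolve by common channels, except when unit $i$ rotates a probe or influences the bit that decides a release. We show that Lemma 7.1 applies to both exceptions, with $\kappa=2B/N$. We may work separately in each block of the outside's classical history, because $Q_\lambda$ is additive over direct sums.

In a probe, the rotations commute, so let unit $i$ act first. Tracing out that unit, the outside state $\omega$ becomes
$$\sum_x\omega_x\otimes\tau_{x/N}.$$
Here $x$ ranges over the eigenvalues of $C$, the operators $\omega_x\succeq0$ sum to $\omega$, and $\tau_\theta$ has Bloch vector $\frac12(\cos\theta,\sin\theta,0)$.

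The state $\tau_\theta$ is prepared from a classical label $w$ naming an eigenstate of $X$ or $Y$, with probabilities
$$\mu_\theta(\pm X)=\tfrac38\pm\tfrac14\cos\theta,\qquad\mu_\theta(\pm Y)=\tfrac18\pm\tfrac14\sin\theta .$$
For $0\le\theta\le1/N$, we have $|\mu_\theta(w)/\mu_0(w)-1|\le2/N$. Thus, under $w\sim\mu_0$,
$$H_w=\sum_x\Big(\frac{\mu_{x/N}(w)}{\mu_0(w)}-1\Big)\omega_x$$
satisfies the hypotheses of Lemma 7.1. The two outside states are the images of $\bigoplus_w\mu_0(w)(\omega+H_w)$ and $\bigoplus_w\mu_0(w)\sigma$ under the same preparation channel, where $\sigma$ is the previous reference state. Lemma 7.1 and data processing therefore bound the step.

For a release, use the same argument with $x$ the outcome of unit $i$ and $w$ the deciding bit. Both $\log\phi$ and $\log(1-\phi)$ are $B$-Lipschitz, so the likelihood ratios lie within $1\pm2B/N$.

There are at most $2kB^2$ exceptional steps. Set $\lambda=1+2B/\varepsilon$. At the end, $Q_\lambda$ in either direction is at most $\exp(4kB^2\lambda^2\kappa^2)\le e$.

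The acceptance probabilities $p,p'$ of any test therefore satisfy $p^\lambda(p')^{1-\lambda}\le e$, in either order. This implies $p\le e^{\varepsilon/2}p'+e^{1-B}$. Passing from one neighbor to the other through the reference process gives privacy parameter $\varepsilon$ and additive error $O(ke^{-B/5})\le\delta$.

**Step 3: Disturbance.** Now let the input be $\rho^{\otimes n}$, and let $\psi$ purify the initial state of a unit. Let $\Delta$ be the expectation of
$$\frac1N\sum_i(I-\psi_i)$$
in the current state, conditioned on the full classical history. Initially $\Delta=0$.

Averaged over its outcome, a probe acts on each unit as an equal mixture of conjugations by $e^{\pm\mathrm iC/(2N)}$. The first-order terms cancel. By Taylor's theorem, the conditional expected increase of $\Delta$ is at most $N^{-2}$.

Call a certification *sound* if its seed has a heavy value $y$. In that case, Hoeffding's inequality gives $\mathrm{Tr}[V_y\psi]\ge1-\xi$, where $\xi=e^{-B/18}$. Hence $\|(I-\sqrt{V_y})\psi\|\le\sqrt\xi$, and
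$$\sum_z\sqrt{V_z}\,\psi\sqrt{V_z}\succeq\psi-2\sqrt\xi\,I .$$
The readout then increases $\Delta$ by at most $2\sqrt\xi$ in conditional expectation.

Stop at the first unsound certification. Adding to $\Delta$ these allowances for all remaining operations gives a nonnegative supermartingale. By the maximal inequality,
$$\Pr[\Delta\text{ exceeds }10^{-4}\text{ by the stopping time}]\le10^4\big(kB^2/N^2+2k\sqrt\xi\big).\tag{4}$$

**Step 4: The probes are accurate.** Put $c=\mathrm{Tr}[C\psi]$ and $\bar C=\frac1N\sum_iC_i$. A probe has conditional mean $\frac12\langle\sin\bar C\rangle$.

Write $C-c=(C-c)(I-\psi)+a^\dagger$, where $a^\dagger=(C-c)\psi$. Since $a\psi=0$ and $\|a\|\le1$, we have $a^\dagger a\preceq I-\psi$ and $[a,a^\dagger]\preceq I$. For a purification $\Psi$ of the current state, it follows that
$$\Big\|\frac1N\sum_ia_i^\dagger\Psi\Big\|^2\le\frac1N+\Big\|\frac1N\sum_ia_i\Psi\Big\|^2\le\frac1N+\Delta .$$
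Thus $\|(\bar C-c)\Psi\|\le2\sqrt\Delta+N^{-1/2}$. While $\Delta\le10^{-4}$, the conditional mean of a probe is within $0.015$ of $\frac12\sin c$.

By Azuma's inequality, the average of $B$ probes is within $0.03$ of the average of their conditional means, except with probability $e^{-\Omega(B)}$.

A good seed has $c\ge0.98$, so $\frac12\sin c>0.41$. A seed without a heavy value has $c<2/3$, so $\frac12\sin c<0.31$. Outside these deviation events and the event in (4), every examined good seed is certified, and every certification is sound.

**Step 5: The releases are accurate.** After a sound readout with heavy value $y$, the fraction of outcomes $z_i\ne y$ is at most
$$\Delta+\frac1N\sum_i\mathbf 1[z_i\ne y]\,\langle\psi_i\rangle ,$$
evaluated in the new state. The second term has expectation at most $\|\sum_{z\ne y}\sqrt{V_z}\psi\sqrt{V_z}\|\le\xi$. It therefore exceeds $0.05$ with probability at most $20\xi$. Otherwise, if $\Delta\le10^{-4}$, then $y$ has frequency at least $0.9$ and is released except with probability $e^{-0.15B}$.

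A round contains no good seed with probability at most $2^{-B}$. Call this event, or any exception in Steps 3–5, a *failure*. The total failure probability is at most $\beta/4+O(kB)e^{-\Omega(B)}\le\beta$.

**Step 6: The ideal transcript.** Let the ideal interaction agree with the real one until the round of the first failure. In that round, answer $y^*(r_1)$ if the first seed $r_1$ is good, and otherwise use an independent sample from $P_j$. Use independent samples in all later rounds. The two transcripts differ with probability at most $\beta$.

Consider a round with no earlier failure. Its ideal answer equals $y^*(r_1)$ whenever $r_1$ is good, so $T(P_j',P_j)\le\alpha$.

Moreover, the answer is either the independent sample or the heavy value of a seed with no good predecessor in that round. Lemma 7.2 gives
$$P_j'(y)\le P_j(y)+\sum_{t\ge0}\alpha^t\cdot\tfrac32LP_j(y)\le4LP_j(y).\qquad∎$$

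**Remark 7.4 (Dependence on $k$ and $d$).** Let each record be a classical $\ell$-bit string. Query randomized response on each bit $O(\log\ell)$ times. For small constant $\alpha$ and $\beta$, either composition theorem then estimates all $\ell$ coordinate means to small constant error. Tracing attacks show that this requires $\tilde\Omega(\sqrt\ell)$ records when $\varepsilon\le1$ and $\delta=o(1/n)$ [BUV14, DSS+15]. Thus the exponent of $k$ in Theorem 7.3 is optimal, and Theorem 6.2 needs some polynomial dependence on $\log d$.

## 8 Conclusion

Channels with pure privacy in the presence of a reference system can share one quantum sample, up to polynomial overhead and approximation error. Exponentially many of them admit a private factorized implementation. Private measurements also compose at the square-root rate in unbounded dimension. Without a reference system in the privacy hypothesis, a linear number of records can be necessary.

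Three questions remain. Can the factor $m^2$ in Theorem 7.3 be reduced to $m$? Does that theorem extend to quantum outputs? Do the results hold when the given channels have only approximate privacy? Our use of pure privacy is concentrated in the operator inequality (2).
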